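# DISCOUNTED CONSTRAINED QUEUES WITHOUT A SLATER CONDITION: THE HIERARCHY OF VALUES AND THE LIMITS OF STATE TRUNCATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Altman showed that the value of a transient constrained Markov decision process (CMDP) with nonnegative costs is the increasing limit of the values of its finite truncations, even without a Slater condition. We determine how much more can be said for feasible discounted models with $r$ initially empty queues and a finite phase, whose data are rational and depend on the queues only through which of them are empty. For $r=1$, the values are exactly the nonnegative computable reals. For $r\ge2$, they are exactly the limits of computable nondecreasing sequences of nonnegative rationals having $O(n^{r-1})$ increments of size at least $2^{-n}$. These classes increase strictly with $r$, and a single constraint realizes all their members. As a consequence, truncation of one queue can be slower than any prescribed computable rate, although each one-queue model has some computable rate. With two queues there is a model whose value cannot be computed by any method.

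## 1 Introduction

The value of a non-constrained discounted MDP with bounded costs is easy to approximate. If the process is stopped on leaving the states that can be reached in $n$ steps, the error is geometrically small in $n$. The same holds for a CMDP that satisfies the Slater condition, since a Lagrange multiplier then reduces it to a non-constrained problem.

Altman [3, Section 7] removed the Slater condition from the convergence statement. For transient MDPs with nonnegative costs, he proved that the truncated values increase to the value of the CMDP. He also proved that the dual Linear Program (LP) has that same value. The argument interchanges two suprema and gives no error estimate. One may hope to recover an estimate for the homogeneous models of queueing theory, possibly by using a better scheme than truncation.

We settle this question for discounted models with $r$ queues and finitely many rational parameters (Definition 2.1), by identifying the set of their values. Altman's theorem shows that each value is the limit of a computable nondecreasing sequence of rationals. We strengthen this, for any number of constraints. With one queue the value is a computable real. With $r\ge2$ queues the sequence can be chosen to have only $O(n^{r-1})$ increments of size at least $2^{-n}$. We then show that nothing more is true: every nonnegative number with the stated property is the value of an $r$-queue model with one constraint. Thus each additional queue yields new values, whereas additional constraints yield none.

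The first half rests on a dimension count. The behavior of a policy in a finite region affects feasibility only through its accumulated costs and its exit measure, and the exponent $r-1$ comes from the size of the boundary. For the second half, we set the bound in the constraint equal to the least achievable cost. Feasible policies must then obey an optimality equation, which we use to carry out a computation at large queue lengths and to pass its results down to small ones. The main difficulty is that the least achievable cost must be *rational*, whatever is being computed. We arrange this by two exact cancellations. The examples have many phases and actions, and we do not try to minimize their number.

Section 2 contains the model and the main theorem. The restriction on the values is proved in Section 3, and the examples are built in Sections 4–6. Section 7 draws the consequences for truncation and for the dual LP. The Appendix (Section 8) shows that the hierarchy is strict. We close this introduction with a survey of related work.

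Finite approximations of countable CMDPs under Slater type conditions are studied in [1, 2, 4]. Saldi [15] gives rates for compact state spaces, also under a Slater condition. Kuntz et al. [9] obtain convergent bounds for countably infinite LPs. Gamarnik [7] proved that comparing a stationary probability of a homogeneous walk in an orthant with a rational is undecidable; given his Lyapunov function, that probability can still be computed to any precision. Piribauer and Baier [11] proved Positivity-hardness of threshold problems for one-counter MDPs. These last two results concern exact comparisons over families of models. We know of no earlier characterization of the values of CMDPs of our type, nor of lower bounds such as those of Section 7.

Several of our tools are borrowed. Lemma 3.1 is a form of the facial reduction of Borwein and Wolkowicz [6]. The last step of Section 3 follows an argument of Meyer (see [10]). Signed quantities are represented by differences of values in [11], and common offsets are used to simulate programs by value iteration in Balaji et al. [5]. Words are stored in real numbers as in Siegelmann and Sontag [16], and identity (6) is akin to Yarotsky's piecewise linear expansion of the square [19]. Increasing approximations with restricted increments are an established subject in computable analysis; see Wu [18] and Janicki [8].

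## 2 The model

Let $\mathbb N=\{0,1,\dots\}$ and $y^+=\max(y,0)$.

**Definition 2.1** *($r$-queue models)*
An $r$-queue model, $r\ge1$, is a CMDP with state space $\mathbf X=\mathbb N^r\times\Phi$, where $\Phi$ is a finite set of phases. It has finite action sets, transition probabilities $\mathcal P_{xay}$, nonnegative immediate costs $c$ and $d=(d^1,\dots,d^K)$, bounds $V=(V_1,\dots,V_K)$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\beta$. We require that:

- a transition changes each queue length by at most one;
- the action set, the costs, and the joint law of the queue increments and the next phase depend on the state only through the phase and the set of empty queues;
- all queues are empty under $\beta$;
- all data are rational.

Policies may be randomized and history dependent. For a policy $u$, set
$$C(u)=\sum_{t\ge1}\gamma^{t-1}E^u_\beta\, c(X_t,A_t),$$
and define the vector $D(u)$ likewise from $d$. A policy is feasible if $D(u)\le V$, and the model is feasible if it has such a policy. Its value is then $\alpha=\inf\{C(u):D(u)\le V\}$.

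These are the total costs of a process killed with probability $1-\gamma$ at each step. In the terminology of [3], this process is transient and contracting, and has a uniform Lyapunov function.

We use two standard facts [4, 12]. A countable mixture of policies has the same law of trajectories as an ordinary policy. For a single bounded cost, the optimal value is the unique bounded solution of the optimality equation, and a policy is optimal if and only if it almost surely uses minimizing actions.

A real number is *computable* if some algorithm, given $n$, returns a rational within $2^{-n}$ of it.

**Definition 2.2** *(The classes $\mathcal L_r$)*
$\mathcal L_1$ is the set of nonnegative computable reals. For $r\ge2$, $\mathcal L_r$ is the set of limits of computable rational sequences $0=\alpha_0\le\alpha_1\le\cdots$ such that, for some integer $\kappa\ge1$,
$$\#\{k:\alpha_{k+1}-\alpha_k\ge2^{-n}\}\le\kappa n^{r-1},\qquad n\ge1.\tag{1}$$

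**Theorem 2.1** *(Characterization of the values)*
*Let $r\ge1$.*

*(i) The value of a feasible $r$-queue model, with any number of constraints, belongs to $\mathcal L_r$.*

*(ii) Every $\alpha\in\mathcal L_r$ is the value of a feasible $r$-queue model with $K=1$. For $r\ge2$ the discount factor may depend on $\alpha$. For $r=1$ one may take $\gamma=7/8$ and an uncontrolled queue length, with arrival probability $3/7$ and departure probability $4/7$.*

*(iii) $\mathcal L_r$ is a proper subset of $\mathcal L_{r+1}$.*

## 3 The support of the feasible policies

Fix a feasible model with value $\alpha$. The algorithms in this section contain finitely many constants that depend on the model. We do not claim that these constants can be computed from its description.

Call a state-action pair *used* if some feasible policy visits it with positive probability. Every initial state, and every successor of a used pair, belongs to a used pair. The used pairs therefore form an MDP, whose policies we call *restricted*. Feasible policies are restricted, up to histories of probability zero.

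**Lemma 3.1** *(Restricted policies)*
*(i) There is a rational $\eta>0$ such that every restricted policy occurs with weight $\eta$ in some feasible mixture.*

*(ii) There is an integer $N$ such that*
$$\alpha=\inf_{u\text{ restricted}}\Big[C(u)+N\sum_k(D^k(u)-V_k)^+\Big].$$

**Proof:** The set $S=\{D(u):u\text{ restricted}\}$ is bounded and convex. A countable mixture gives a feasible policy $u^*$ that visits every used pair with positive probability.

We claim that $D(u^*)$ is in the relative interior of $S$. Otherwise it minimizes some linear function $\langle\lambda,\cdot\rangle$ that is not constant on $S$. Then $u^*$ is optimal in the restricted MDP for the cost $\langle\lambda,d\rangle$, so every used pair is minimizing. All restricted policies are then optimal, a contradiction.

Hence, for small $\eta$, each $y\in S$ satisfies $\eta y+(1-\eta)y'=D(u^*)$ for some $y'\in S$. This proves (i).

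For (ii), $\alpha$ is the infimum of the finite convex function
$$y\mapsto\inf\{C(u):u\text{ restricted},\ D(u)=y\},\qquad y\in S,$$
subject to $y\le V$. A convex program with finite value, affine constraints and a feasible point in the relative interior of its domain has a Kuhn–Tucker vector [13, Theorem 28.2]. Any integer $N$ exceeding the entries of that vector satisfies (ii). ■

The *level* of a state is its largest queue length. Let $\mathbf X_n$ be the set of states of level at most $n$, and $\partial_n$ the set of states of level $n+1$. Then $|\partial_n|=O(n^{r-1})$.

Let $\rho^u_n(x,a)$ be the expected discounted number of visits to $(x,a)$ before the first exit from $\mathbf X_n$. As in any finite discounted MDP [4], these vectors form the polytope $P_n$ of nonnegative solutions of
$$\sum_a\rho(y,a)=\beta(y)+\gamma\sum_{x\in\mathbf X_n,\,a}\rho(x,a)\mathcal P_{xay},\qquad y\in\mathbf X_n.$$
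A given $\rho\in P_n$ is realized by choosing actions with probabilities proportional to $\rho(x,\cdot)$. Set $F_n=\{\rho_n^u:u\text{ feasible}\}$, and let $U_n$ be the union of the supports of the elements of $F_n$.

**Lemma 3.2** *(Approximation of the support)*
*There are sets $U_{n,s}$ of pairs over $\mathbf X_n$, computable from $(n,s)$, that decrease in $s$ and equal $U_n$ for all large $s$.*

**Proof:** A path is a sequence $h=(x_1,a_1,\dots,x_t,a_t)$ with
$$p(h):=\beta(x_1)\prod_{i<t}\mathcal P_{x_ia_ix_{i+1}}>0.$$
Call it good if all its pairs are used. By Lemma 3.1(i), a good path has probability at least $\eta p(h)$ under some feasible policy. Any other path has probability zero under all feasible policies.

For $T\ge t$, consider the policies that give $h$ probability at least $\eta p(h)$ and whose $d$-costs up to time $T$ are at most $V$. The space of policies is a compact product of simplices, and these subsets are closed and decreasing in $T$. So $h$ is good if and only if all of them are nonempty. For each $T$, nonemptiness is the feasibility of a finite rational LP in the probabilities of histories. The paths that are not good can therefore be enumerated.

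Now $U_n$ consists of the last pairs of good paths inside $\mathbf X_n$. By deleting loops, we need only consider paths with at most $|\mathbf X_n|$ pairs. Let $U_{n,s}$ consist of the last pairs of those paths inside $\mathbf X_n$, of at most this length, that have not been enumerated after $s$ steps. ■

The set $U_{n,s}$ might change on the order of $n^r$ times. The next lemma saves a factor $n$.

**Lemma 3.3** *(Short chains of supports)*
*One can compute from $n$ a family $\mathcal A_n$ of sets of pairs such that $U_n\in\mathcal A_n$, each member contains the support of some element of $P_n$, and every strictly decreasing chain in $\mathcal A_n$ has at most $K+|\partial_n|+1$ members.*

**Proof:** Define $\pi:P_n\to\mathbb R^{K+|\partial_n|}$ by
$$\pi(\rho)=\Big(\langle\rho,d\rangle,\ \big(\gamma\textstyle\sum_{x,a}\rho(x,a)\mathcal P_{xay}\big)_{y\in\partial_n}\Big).$$
For a nonempty face $G$ of the polytope $\pi(P_n)$, let $U(G)$ be the union of the supports of the elements of $\pi^{-1}(G)$. Let $\mathcal A_n$ be the family of these sets.

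Since $\pi^{-1}(G)$ is a face of $P_n$, it consists of all $\rho\in P_n$ supported in $U(G)$. Hence $U(G')\subsetneq U(G)$ implies $G'\subsetneq G$, and so $\dim G'<\dim G$. This bounds the length of chains.

Next we observe that
$$\rho\in P_n,\quad\pi(\rho)\in\pi(F_n)\quad\Longrightarrow\quad\rho\in F_n.\tag{2}$$
Indeed, let $\pi(\rho)=\pi(\rho_n^u)$ with $u$ feasible. For each exit state $y$, mix the continuations of $u$ after the histories that first exit at $y$, with weights proportional to their discounted probabilities. Realize $\rho$ until the exit, and then use these mixtures. The resulting policy has cost vector $D(u)$, so it is feasible.

Let $G$ be the smallest face containing the convex set $\pi(F_n)$. Some $y\in\pi(F_n)$ lies in the relative interior of $G$. For any $\rho\in\pi^{-1}(G)$ we can therefore write $y=\pi(t\rho+(1-t)\rho')$ with $0<t<1$ and $\rho'\in P_n$. By (2), the support of $\rho$ lies in $U_n$. Thus $U(G)\subset U_n$, and the reverse inclusion is clear. ■

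**Proof of Theorem 2.1(i):** For $U\in\mathcal A_n$, a finite LP computes the rational number
$$\Psi_n(U)=\min\Big\{\langle\rho,c\rangle+N\sum_k(\langle\rho,d^k\rangle-V_k)^+:\ \rho\in P_n,\ \operatorname{supp}\rho\subset U\Big\}.$$
There is an integer $M$ such that, for all $n$,
$$\alpha-M\gamma^n\le\Psi_n(U_n)\le\alpha.\tag{3}$$
The upper bound holds because the costs are nonnegative. For the lower bound, each $\rho\in P_n$ supported in $U_n$ equals $\rho_n^u$ for a restricted $u$. The exit takes more than $n$ steps, so the costs after it are $O(\gamma^n)$, and Lemma 3.1(ii) applies.

Compute stages $s_1<s_2<\cdots$ such that, for all $1\le n,n'\le k$,
$$U_{n,s_k}\in\mathcal A_n,\qquad \Psi_{n',k}\le\Psi_{n,k}+M\gamma^n,\qquad\text{where }\Psi_{n,k}:=\Psi_n(U_{n,s_k}).$$
These conditions are decidable. For fixed $k$ they hold at all late stages, by Lemmas 3.2 and 3.3 and by (3). The sequence $(\Psi_{n,k})_{k\ge n}$ is nondecreasing and eventually equals $\Psi_n(U_n)$. It changes $\nu_n\le K+|\partial_n|$ times.

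Let $r\ge2$. Set $\alpha_0=0$ and $\alpha_k=\max_{n\le k}\Psi_{n,k}$. By (3), $\alpha_k$ increases to $\alpha$. If $k\ge n$ and $\Psi_{n,k+1}=\Psi_{n,k}$, then
$$\alpha_{k+1}\le\Psi_{n,k+1}+M\gamma^n\le\alpha_k+M\gamma^n.$$
So at most $n+\nu_n=O(n^{r-1})$ increments exceed $M\gamma^n$. Replacing $n$ by a suitable constant multiple of $n$ gives (1).

Let $r=1$. The integers $\nu_n$ are now bounded. Put $\nu=\limsup\nu_n$, and fix $n_0$ such that $\nu_n\le\nu$ for $n\ge n_0$. Given $n_1\ge n_0$, search for $k\ge n\ge n_1$ such that $\Psi_{n,n},\dots,\Psi_{n,k}$ shows $\nu$ changes. The search terminates, and no further change is possible. By (3), $\Psi_{n,k}$ is within $M\gamma^{n_1}$ of $\alpha$. Hence $\alpha$ is computable. ■

## 4 A queue that solves a piecewise linear recursion

We describe our examples by their *weights* $\gamma\mathcal P_{xay}$. Any finite table of nonnegative rational weights with row sums below one is allowed: take a rational $\gamma<1$ at least as large as every row sum, and send the missing weight to an absorbing phase with zero costs. We also allow $d$ to take both signs. Adding a constant to $d$ at all states, and that constant divided by $1-\gamma$ to $V$, restores nonnegativity without changing the feasible policies.

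**Definition 4.1** *(Networks)*
A network consists of rational linear forms $F_1,\dots,F_m,\Lambda,g_0,\dots,g_J$ on $\mathbb R^{2m}$, and numbers $\chi_{ik}\in\{-1,0,1\}$ with $\chi_{i0}=0$. The $g_k$ are its *gates*. It is *small* if all coefficients of these forms have absolute value at most $3/(8m(2J+3))$.

A *trajectory* is a bounded sequence $(z_n)_{n\ge0}$ in $\mathbb R^m$ such that, with $\zeta_n=(z_{n-1},z_{n+1})$,
$$z_{n,i}=F_i(\zeta_n)+\sum_k\chi_{ik}\,g_k(\zeta_n)^+,\qquad n\ge1.$$
Its *digits* and *charges* are
$$a_n=1\{g_0(\zeta_n)>0\},\qquad\Gamma_n=\Lambda(\zeta_n)+\sum_{k=0}^Jg_k(\zeta_n)^+,\qquad n\ge1.$$
Its *total charge* is $\Gamma=\sum_{n\ge1}2^{-n}\Gamma_n$.

**Lemma 4.1** *(From networks to queues)*
*Consider a trajectory of a small network, with $z_0$ rational. There is a one-queue MDP in which $\min_uD(u)=-4\Gamma$, and in which the least $C(u)$ among the policies attaining this minimum is $\sum_{n\ge1}2^{-n}a_n$. The MDP depends on the trajectory only through the $d$-costs at level $0$, which are the numbers $\pm z_{0,i}$.*

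**Proof:** The phases are the pairs $(i,\sigma)$ with $1\le i\le m$ and $\sigma=\pm1$. The initial phase is uniform. At a level $n\ge1$, the actions are the vectors $e=(e_0,\dots,e_J)\in\{0,1\}^{J+1}$, with costs $c=e_0/4$ and $d=0$. For the phase $(i,\sigma)$ and the action $e$, consider the linear form
$$\ell_e=\sigma F_i-\Lambda-\sum_k(1-\sigma\chi_{ik})e_kg_k,\qquad \ell_e(z,z')=\sum_l(p_lz_l+p'_lz'_l).$$
Smallness gives $|p_l|,|p_l'|\le3/(8m)$. Use the nonnegative weights
$$\frac1{4m}+\frac{\sigma'p_l}2\ \text{ to }(n-1,l,\sigma'),\qquad\frac3{16m}+\frac{\sigma'p'_l}2\ \text{ to }(n+1,l,\sigma').$$
At level $0$ there is one action, with $c=0$ and $d=\sigma z_{0,i}$. It has weight $1/(4m)$ to each state of level $0$ and $3/(16m)$ to each state of level $1$.

Under every policy, the level rises with weight $3/8$, and falls (or stays at $0$) with weight $1/2$. The balance equations show that its discounted occupation measure is $4\cdot2^{-n}$.

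Put $\Gamma_0=0$, and let $-o_n$ be the expected discounted sum of the charges along this walk, started at $n$. Then $o_0=-4\Gamma$, and
$$o_0=\tfrac12o_0+\tfrac38o_1,\qquad o_n=\tfrac12o_{n-1}+\tfrac38o_{n+1}-\Gamma_n\quad(n\ge1).$$

We claim that the bounded function $o_n+\sigma z_{n,i}$ solves the optimality equation for $d$. This is immediate at level $0$. At a level $n\ge1$, the action $e$ yields $\frac12o_{n-1}+\frac38o_{n+1}+\ell_e(\zeta_n)$. Since $1-\sigma\chi_{ik}\ge0$,
$$\min_e\ell_e(\zeta_n)=\sigma F_i(\zeta_n)-\Lambda(\zeta_n)-\sum_k(1-\sigma\chi_{ik})g_k(\zeta_n)^+=\sigma z_{n,i}-\Gamma_n.$$
This proves the claim. Averaging over the initial phase gives $\min D=o_0$.

If $a_n=1$, every minimizing action at level $n$ has $e_0=1$. If $a_n=0$, each phase has a minimizing action with $e_0=0$. The assertion about $C$ follows. ■

## 5 Computation with a rational total charge

We use finite automata that read the word they are writing. Such an *automaton* has a finite state set $Q$, and starts in a fixed state $q_0$ on a word $b_0\dots b_{p-1}$ over $\{-1,1\}$, with $p\ge1$. At step $n\ge0$, the pair $(q_n,b_n)$ determines $q_{n+1}$ and two new symbols $b_{2n+p},b_{2n+p+1}$.

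The automaton also drives a register $\omega_n\in[0,1)^3$, with $\omega_0=0$. The state $q_n$ specifies one of the following ways to obtain $\omega_{n+1}$:

- leave the register unchanged;
- replace one coordinate $y$ by $y/2$ or by $(y+1)/2$;
- *emit* $\omega_n$ and reset the register to zero.

We require that $q_0$ emits. Denote the emitted vectors by $s_0=0,s_1,\dots$, and the steps at which they are emitted by $t_0-1,t_1-1,\dots$. We call $1=t_0<t_1<\cdots$ the *marked* levels.

**Lemma 5.1** *(Universality)*
*Given a program for a partial function $(j,k)\mapsto s_k(j)$, with $j\in\mathbb N^{r-1}$, $k\ge1$ and dyadic values in $[0,1)^3$, one can compute an automaton and nonempty words $W,W'$ with the following property. Started on $W(W')^{j_1}W\cdots(W')^{j_{r-1}}W$, it emits $0,s_1(j),s_2(j),\dots$ up to the first undefined term, and emits nothing thereafter.*

**Proof:** Take a Turing machine that computes the vectors in turn from a unary description of $j$. It issues the instructions that load each vector, least significant bits first, and then emit it. By circulating its tape, we simulate it in the usual way by a finite control with one first-in first-out list. At each step this machine removes one letter and appends at most two. It never stops, and its list never empties.

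Add a dummy letter, which is ignored when read, and use it to make every step append exactly two letters. Code the letters by binary blocks of equal length. While reading a block, the automaton writes the codes of the two letters produced by the preceding block (two dummies at the start). This delay does not alter the order of the genuine letters. Each register instruction is executed at a single step. ■

The next lemma expresses a run by linear maps and one sign test per step. Because exactly two symbols are written per step, the positive part of the tested quantity telescopes, up to a linear term.

**Lemma 5.2** *(A telescoping identity)*
*Given an automaton and a rational $\theta\in(0,1/16]$, define along any run*
$$x_n=\sum_{i=n}^{2n+p-1}b_i\theta^{i-n},\qquad v_n=\theta^{n+p}.$$
*Let $m'=8|Q|$. Let $\xi_n\in\mathbb R^{m'}$ have one block for each state, with block $q_n$ equal to $(1,v_n,v_n^2,x_n,v_nx_n,\omega_n)$ and the other blocks zero. One can compute rational matrices $A,B$ and linear forms $h,h'$, independent of the initial word, such that*
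$$\xi_{n+1}=A\xi_n+1\{h(\xi_n)>0\}B\xi_n,\tag{4}$$
$$|h(\xi_n)|\ge1,\qquad\|\xi_n\|_\infty\le2,\tag{5}$$
$$h(\xi_n)^+-h'(\xi_n)=x_n^2-\theta^2x_{n+1}^2.\tag{6}$$
*The entries of $A,B$ are at most $4/\theta$ in absolute value, and the coefficients of $h,h'$ are bounded by an absolute constant.*

**Proof:** We have $|x_n-b_n|\le1/15$ and $v_n\le1/16$, which gives the bound on $\xi_n$. Let $\psi(q,b)=b'+\theta b''$, where $b',b''$ are the symbols written on reading $b$ in state $q$. With $\psi_n=\psi(q_n,b_n)$,
$$\theta x_{n+1}=x_n-b_n+\psi_nv_n,\qquad v_{n+1}=\theta v_n,\qquad v_{n+1}x_{n+1}=v_nx_n-b_nv_n+\psi_nv_n^2.\tag{7}$$
Thus $\xi_{n+1}=A_{b_n}\xi_n$ for two matrices $A_{\pm1}$ whose entries are bounded by $2/\theta$. Put $A=A_{-1}$ and $B=A_1-A_{-1}$.

Let $E_b$ be the linear form whose restriction to block $q$, written in terms of the coordinates of that block, is
$$1+2\psi(q,b)(vx-bv)+\psi(q,b)^2v^2.$$
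Squaring the first relation in (7) gives
$$x_n^2-\theta^2x_{n+1}^2=2b_nx_n-E_{b_n}(\xi_n).$$
Set $h=4x-E_1+E_{-1}$ and $h'=2x+E_{-1}$, where $x$ is the sum of the fourth coordinates of the blocks.

For either $b$ we have $|\psi(q_n,b)|\le17/16$ and $|x_n-b|\le31/15$, so $|E_b(\xi_n)-1|<1/2$. Hence $h(\xi_n)$ has the sign $b_n$ and absolute value at least one. This proves (4) and (5). Identity (6) follows by considering the two values of $b_n$. ■

## 6 Realization of the values

The automaton may need an arbitrarily long computation to find the $n$th digit of a number, whereas Lemma 4.1 needs that digit at level $n$. We therefore send blocks of digits down the levels. Each block is accompanied by a number that cancels the charge for reading it.

**Theorem 6.1** *(Networks with prescribed digits)*
*Let $a_n(j)\in\{0,1\}$, for $j\in\mathbb N^{r-1}$ and $n\ge1$, be a partial computable function. Assume that for each $j$ it is defined either for all $n$ or for none, and in the latter case read its values as $0$. Then there are a small network, a rational $\theta\in(0,1)$ and trajectories $z(j)$ with digits $a_n(j)$, such that the coordinates of $z_0(j)$ and the total charge $\Gamma(j)$ are polynomials in $\theta^{j_1},\dots,\theta^{j_{r-1}}$ with rational coefficients.*

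**Proof:** *Step 1: the network of an automaton.* Put $\varepsilon=2\theta^2$ and $L=32/\theta$. The trajectory will be
$$z_n=(\varepsilon^n\xi_n,\ H_n^1,H_n^2,H_n^3,\ w_n,y_n).$$
We call the first $m'$ coordinates *forward* and the last five *backward*. In the equations for level $n$, $Z$ denotes the forward part of $z_{n-1}$, and $H,w,y$ denote the backward part of $z_{n+1}$.

With $B_i$ the $i$th row of $B$, the $i$th forward equation is
$$z_{n,i}=\varepsilon(AZ)_i+\varepsilon\big(Lh(Z)+\tfrac12B_iZ\big)^+-\varepsilon\big(Lh(Z)-\tfrac12B_iZ\big)^+.$$
Since $\xi_n$ has at most eight nonzero coordinates, (5) gives $|B_i\xi_n|/2\le L|h(\xi_n)|$. So these equations hold by (4), and the positive parts of their $2m'$ gates add up to $2m'L\varepsilon\,h(Z)^+$. Take
$$\Lambda=-2m'L\varepsilon\,h'(Z)-\theta H^3.$$
By (6), the forward gates and the first term of $\Lambda$ contribute to the total charge the amount
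$$2m'L\sum_{n\ge1}\theta^{2n}(x_{n-1}^2-\theta^2x_n^2)=2m'L\theta^2x_0^2.\tag{8}$$
We call the remaining terms of $\Gamma_n$ the *backward charge*.

Summing coordinates over the emitting blocks, or over the other blocks, gives linear functions $f,\bar f$ and $S=(S^1,S^2,S^3)$ of $Z$ such that
$$(f,\bar f,S)=\begin{cases}\varepsilon^{n-1}(1,0,s_k)&\text{if }n=t_k,\\ \varepsilon^{n-1}(0,1,0)&\text{if }n\text{ is not marked.}\end{cases}$$
The backward equations are
$$\begin{aligned}
H_n^l&=\theta\big[S^l+H^l-(H^l-\bar f)^+\big],\qquad l=1,2,\\
H_n^3&=\theta\big[S^3+(H^3-f)^+\big],\\
w_n&=\theta\big[(H^1-\bar f)^++(w-f)^+\big],\\
y_n&=\theta\big[(H^2-\bar f)^++(4y-f)^+-(8y-4w-f)^++(8y-8w-f)^+\big].
\end{aligned}$$
They use seven distinct gates, each including the factor $\theta$. Finally, let $g_0=\theta(2y-w)$.

The numbers $m=m'+5$ and $J=2m'+7$ do not depend on $\theta$, and all coefficients are at most an absolute constant times $m'\theta$ in absolute value. So we can compute from the automaton a $\theta$ for which the network is small.

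Suppose that the backward coordinates of $z_{n+1}$ lie in $[0,\varepsilon^{n-1}/8]$. At a marked level $n=t_k$, the equations reduce to
$$H_n=\theta\varepsilon^{n-1}s_k,\qquad(w_n,y_n)=\theta(H^1,H^2),\tag{9}$$
and the backward charge is
$$\theta(H^1+H^2-H^3)+\theta(2y-w)^+.\tag{10}$$
At any other level they reduce to
$$H_n=\theta H,\qquad w_n=\theta w,\qquad y_n=\theta\big[4y-(8y-4w)^++(8y-8w)^+\big],\tag{11}$$
and the backward charge is
$$\theta\big[w+4y+(8y-4w)^++(8y-8w)^++(2y-w)^+\big].\tag{12}$$

*Step 2: the vectors to be emitted.* Fix $j$ and suppose that there are infinitely many emissions. For $k\ge2$ and $t_{k-2}<n\le t_{k-1}$, put
$$Y_n=\sum_{i=t_{k-2}}^{n-1}4^{\,i-n+1}a_i(j).$$
Assume that $s_1=0$, and that $s_k^1>0$ and $s_k^2=Y_{t_{k-1}}s_k^1$ for $k\ge2$. Let the backward coordinates vanish at levels $0$ and $1$, and set
$$\begin{aligned}
H_n&=\theta^{t_k-n+1}\varepsilon^{t_k-1}s_k,&&t_{k-1}<n\le t_k,\quad k\ge1,\\
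(w_n,y_n)&=\theta^{t_k-n+1}\varepsilon^{t_k-1}s_k^1\,(1,Y_n),&&t_{k-2}<n\le t_{k-1},\quad k\ge2.
\end{aligned}\tag{13}$$
At level $n+1$ these coordinates are at most $\frac43\theta\varepsilon^n\le\varepsilon^{n-1}/8$, so (9)–(12) apply.

Equations (9) and the first two equations of (11) are immediate. For every $n\ge1$,
$$a_n(j)\le Y_{n+1}\le a_n(j)+\tfrac13.$$
Hence $2y-w>0$ exactly when $a_n(j)=1$, and $(8y-4w)^+-(8y-8w)^+=4a_n(j)w$. At unmarked levels $Y_n=4(Y_{n+1}-a_n(j))$, which gives the last equation of (11). We have thus obtained a trajectory with the required digits.

The vector $s_k$, $k\ge2$, enters the backward charge in two places: through $H$ at level $t_{k-1}$, and through $(w,y)$ at the levels $t_{k-2}\le n<t_{k-1}$. By (13), all these terms contain $t_k$ only in the common factor $\theta^{t_k}\varepsilon^{t_k-1}$. By (10) and (12), their sum with the weights $2^{-n}$ is therefore a positive multiple of
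$$s_k^1+s_k^2-s_k^3+R_ks_k^1.$$
Here $R_k\ge0$ is a rational that can be computed from $\theta$, $t_{k-2}$, $t_{k-1}$ and the digits between these two levels. It does not depend on $t_k$.

Choose $s_k$ to be a positive multiple of
$$\big(1,\ Y_{t_{k-1}},\ 1+Y_{t_{k-1}}+R_k\big)\tag{14}$$
that is dyadic and lies in $[0,1)^3$. Such a multiple is found by clearing denominators and dividing by a power of two. The contribution of each $s_k$ then vanishes. The series of charges converges absolutely, so the total charge equals (8).

*Step 3: an automaton that emits these vectors.* For a program $\Pi$, whose outputs we read as codes of dyadic vectors in $[0,1)^3$, define a partial function of $(j,k)$ as follows. For $k=1$, return $0$. For $k\ge2$, build the automaton of $\Pi$ by Lemma 5.1, and compute its $\theta$. Run it on $j$ until $t_0,\dots,t_{k-1}$ are known. Then compute the digits $a_i(j)$ for $t_{k-2}\le i<t_{k-1}$, and return the multiple of (14) described above.

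This function is partial computable in $(\Pi,j,k)$. By Kleene's recursion theorem [14, Chapter 11], some program $\Pi$ computes the function thus defined from $\Pi$ itself. We use its automaton.

If the digits of $j$ are defined, induction on $k$ shows that every $s_k$ is computed and emitted, and Step 2 applies. Otherwise only $s_0=s_1=0$ are emitted. In that case we take all backward coordinates to be zero. All digits are then zero, and the total charge is again (8).

Finally, $z_0(j)=(\xi_0,0)$. Summing geometric progressions along the initial word shows that $x_0$ and $v_0$ are rational polynomials in $\theta^{j_1},\dots,\theta^{j_{r-1}}$. The same then holds for $z_0(j)$ and for (8). ■

**Proof of Theorem 2.1(ii):** The classes $\mathcal L_r$ are closed under halving, and $c$ may be multiplied by any positive rational. So we may assume $\alpha\le1$, and it suffices to realize a positive rational multiple of $\alpha$.

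Let $r=1$. A computable $\alpha\in[0,1]$ has a computable expansion $\sum_{n\ge1}2^{-n}a_n$. Apply Theorem 6.1 with $j$ the empty tuple, so that $z_0$ and $\Gamma$ are rational. The MDP of Lemma 4.1, with $V=-4\Gamma$, has value $\alpha$ and has the stated form.

Let $r\ge2$, and take a sequence for $\alpha$ that satisfies (1). We first distribute its increments over $\mathbb N^{r-1}$. For a positive increment $\Delta$, let $n\ge1$ be the least integer with $\Delta\ge2^{-n}$, so that $\Delta\le2^{1-n}$. For each $k\ge0$, at most $(\kappa2^{k+1})^{r-1}$ increments have $2^k\le n<2^{k+1}$. Assign these, as they appear, to distinct integer points $j$ of the box
$$[\kappa2^{k+1},\kappa2^{k+2})^{r-1}.$$
The boxes are disjoint, and $|j|:=\sum_lj_l\le4\kappa rn$.

Choose a rational $\tau\in(0,1)$ with $\tau^{4\kappa r}\ge1/2$. If $\Delta$ is assigned to $j$, put $\alpha(j)=\Delta/(2\tau^{|j|})$. This is a partial computable function with rational values in $[0,1]$. Reading undefined values as $0$, we have
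$$\alpha=2\sum_j\tau^{|j|}\alpha(j).$$
Apply Theorem 6.1 to the binary digits of $\alpha(j)$. By positive homogeneity, $2^{-|j|}z(j)$ is a trajectory with the same digits and with total charge $2^{-|j|}\Gamma(j)$. We assemble the model from three parts.

(a) Queues $2,\dots,r$ are filled in turn, without control or costs. A customer is added with weight $\tau$, and the filling of the current queue ends with weight $(1-\tau)/2$. The contents $j$ are obtained with total weight $\mu\tau^{|j|}$, where $\mu=((1-\tau)/2)^{r-1}$.

(b) The last transition of (a) enters a uniformly chosen phase of the MDP of Lemma 4.1. This MDP runs on the first queue, while the other queues stay fixed.

(c) When the first queue is empty, part (b) calls for the $d$-cost $\sigma2^{-|j|}z_{0,i}(j)$. This is not an allowed immediate cost, since it depends on $j$. It is, however, a rational linear combination of finitely many products $\prod_l\eta_l^{j_l}$ with rational $\eta_l\in(0,1/2]$. For each product and each $(i,\sigma)$, add an uncontrolled chain that empties queues $2,\dots,r$ in turn. It has weight $\eta_l$ for each departure from queue $l+1$, and weight $1/2$ for moving on from an empty queue. At the end it pays a rational $d$-cost and stops. When the first queue is empty in phase $(i,\sigma)$, we enter these chains with positive rational weights totalling $1/16$. Choosing their final costs suitably, we replace the forbidden immediate cost by an equal expected discounted cost.

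All row sums are below one. By Lemma 4.1,
$$\min_uD(u)=-4\mu\sum_j(\tau/2)^{|j|}\Gamma(j).$$
Since $\Gamma(j)$ is a rational polynomial in the $\theta^{j_l}$, this is a finite combination of products of rational geometric series, and so it is rational. Take it as $V$. A policy is then feasible exactly when it minimizes the $d$-cost after each $j$. By Lemma 4.1 again, the value is $\mu\sum_j\tau^{|j|}\alpha(j)=\mu\alpha/2$. ■

## 7 State truncation and the dual LP

We return to nonnegative costs, as in Definition 2.1. Define
$$C^n=\min\{\langle\rho,c\rangle:\rho\in P_n,\ \langle\rho,d\rangle\le V\},\qquad
\Theta^n=\max_{\lambda\in[0,n]^K}\inf_u\big[C(u)+\langle\lambda,D(u)-V\rangle\big].$$
The first is the value of the truncation of [3] to $\mathbf X_n$. For a feasible model, both sequences increase to $\alpha$ [3, Theorem 5.1 and Section 7].

The dual LP of [3] maximizes $\langle\beta,\phi\rangle-\langle\lambda,V\rangle$ over $\lambda\ge0$ and bounded $\phi$, subject to
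$$\phi(x)\le c(x,a)+\langle\lambda,d(x,a)\rangle+\gamma\sum_y\mathcal P_{xay}\phi(y).$$
By weak duality, a feasible solution has objective at most $C^n$ if $\phi$ vanishes outside $\mathbf X_n$, and at most $\Theta^n$ if $\lambda\in[0,n]^K$.

Under the Slater condition a multiplier exists [3, Theorem 5.2]. Then $\Theta^n=\alpha$ for large $n$, and $\alpha-C^n=O(\gamma^n)$. Without that condition we have the following.

**Theorem 7.1** *(Rates of convergence)*
*(i) Let $(\delta_n)$ be a computable sequence of positive rationals decreasing to $0$. There is a feasible one-queue model with $K=1$ such that, for all large $n$,*
$$\alpha-C^n\ge\delta_n\qquad\text{and}\qquad\alpha-\Theta^n\ge\delta_n.$$

*(ii) In every feasible one-queue model, both errors are bounded by a computable rational sequence tending to $0$.*

*(iii) There is a feasible two-queue model with $K=1$ whose value is not computable. In this model neither error has such a bound.*

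**Proof:** Given a model and $n$, one can compute $C^n$ exactly or recognize that the truncation is infeasible. One can also compute $\Theta^n$ to any precision, since cutting the horizon causes a geometrically small error, uniformly over $\lambda\in[0,n]^K$. Hence either error has a computable bound tending to $0$ if and only if $\alpha$ is computable. So (ii) and (iii) follow from Theorem 2.1.

For (i), enumerate all one-queue models, and let $T_e^n=\max(C^n,\Theta^n)$ for the $e$th one, with $T_e^n=\infty$ if the truncation is infeasible. Put $\Delta_0=1$ and $\Delta_i=\Delta_{i-1}/(6i)$. Compute $n_1<n_2<\cdots$ with $\delta_{n_i}\le\Delta_i$.

We construct nested closed intervals $I_i$ of length $\Delta_i$, starting from $I_0=[0,1]$. At stage $i$, approximate each finite $T_e^{n_{i+1}}$, $1\le e\le i$, by a rational within $\Delta_i$. Divide $I_{i-1}$ into $6i$ equal closed pieces. Each approximation is at distance less than $2\Delta_i$ from at most five pieces. Let $I_i$ be a piece at distance at least $2\Delta_i$ from all the approximations.

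The common point $\alpha$ of these intervals is computable. By Theorem 2.1(ii), it is the value of a feasible one-queue model with $K=1$, say the $e$th. For $i\ge e$ and $n_i\le n\le n_{i+1}$, monotonicity gives
$$\alpha-T_e^n\ \ge\ \alpha-T_e^{n_{i+1}}\ =\ |\alpha-T_e^{n_{i+1}}|\ \ge\ \Delta_i\ \ge\ \delta_n.\qquad■$$

**Remark 7.1** *(On nearly optimal dual solutions)*
In the model of part (i), for large $n$, every dual solution with gap less than $\delta_n$ has $\lambda>n$ and is nonzero somewhere outside $\mathbf X_n$. In particular, the supremum of the dual LP is not attained, although the MDP has a uniform Lyapunov function. The attainment assertion in [3, Theorem 6.1] thus needs an additional hypothesis, such as the Slater condition. The equality of values stated there is not affected.

## 8 Appendix: strictness of the hierarchy

**Proof of Theorem 2.1(iii):** Binary expansions show that $\mathcal L_1\subset\mathcal L_2$. Let $E$ be a computably enumerable, undecidable set of positive integers. The number $\sum_{n\in E}2^{-n}$ belongs to $\mathcal L_2$ and is not computable; this is the classical example going back to Specker [17].

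For $r\ge2$ the inclusion is clear, and strictness follows by diagonalization. Enumerate the programs for sequences of rationals. Assign a program to each $n\in\{2,4,8,\dots\}$ in a computable way, so that each program is assigned infinitely often.

We maintain a sum, initially $0$, and visit each such $n$ infinitely often. At a visit, we run its program for one more step and look at the latest term produced, if any. If that term is within $2^{-n-2}$ of the sum, and $n$ has acted fewer than $n^r$ times, then $n$ *acts*: we add $2^{-n}$ to the sum. The successive sums form a computable sequence with at most $2n^r$ increments of size at least $2^{-n}$, for every $n\ge1$. Their limit $\alpha$ is therefore in $\mathcal L_{r+1}$.

Suppose that some program produces a nondecreasing sequence that converges to $\alpha$ and satisfies (1). Then every $n$ assigned to it acts $n^r$ times. Between two consecutive actions of $n$, the inspected term rises by at least $2^{-n-1}$. The increments of that sequence that are smaller than $2^{-2n}$ add up to at most
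$$\sum_{i>2n}\kappa i^{r-1}2^{1-i},$$
which is less than $2^{-n-1}$ for large $n$. Each rise therefore includes an increment of size at least $2^{-2n}$. By (1), $n^r-1\le\kappa(2n)^{r-1}$, which is false for large $n$. Hence $\alpha\notin\mathcal L_r$. ■
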